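\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{problem}[theorem]{\textbf{Problem}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\NN}{{\mathcal{N}\mathcal{N}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Next}{\mathrm{Next}}
\newcommand{\safe}{\mathrm{safe}}
\newcommand{\goal}{\mathrm{goal}}

\title{\LARGE \bf
Near-Optimality of Safe Model-Based Meta Reinforcement Learning:\\
A Proof by One Chain of Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite library of Neural Network (NN) controllers can serve reach-avoid tasks that are unknown at training time, provided that a finite abstraction of the dynamics decides which network to run. Sun, Fatnassi, Santa Cruz, and Shoukry bounded the resulting loss in success probability over $H$ steps by $H(\Delta^\NN+\Delta^*)$, where the two constants come from separate analyses of the NN controller and the optimal controller. In this paper, we derive their theorem from one estimate on the transition kernel and one chain of five inequalities. The proof needs no Lipschitz constant of a network or of a value function, and it removes $\Delta^\NN$ from the bound. We also make explicit three conventions on which the original proof relies, show that its conclusion can fail without any one of them, and give a bound that requires none.
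\end{abstract}

\section{INTRODUCTION}
Meta Reinforcement Learning (meta-RL) seeks controllers that remain useful when the task changes after training. Sun, Fatnassi, Santa Cruz, and Shoukry~\cite{source} obtained formal guarantees in this setting. Building on~\cite{training}, they confine each network in a library to a small box of affine feedback gains, and choose among the boxes by Dynamic Programming (DP) on a finite Markov decision process (MDP). Their main theorem~\cite[Theorem~VI.2]{source} says that the composed controller reaches the goal with nearly the best probability attainable with the controls certified as safe.

The proof in~\cite{source} compares the abstract value function with the value of the NN controller, and separately with the optimal value. The first comparison is an induction whose step splits into two further estimates. One bounds the variation of the NN value function across a cell, through the Lipschitz constant of the network, and the other bounds the error at the center of the cell. The second comparison is asserted by analogy. The Lipschitz constants of the networks appear again in the later extension to temporal logic tasks~\cite{journal}.

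In this paper, we use a single observation instead. At any one state, the output of a network is the output of \emph{some} affine law in its box, and every control available to the optimal controller has the same form. One estimate, uniform over a cell and a box, therefore covers both controllers. The network is never compared with itself at two states. Moreover, its value is at most the optimal value, so we need only bound the former from below and the latter from above. The two bounds are the ends of one chain.

The tools are classical. Backward propagation of a discretization error goes back at least to~\cite{bertsekas,whitt}, and was developed for controlled reachability in~\cite{tkachev}. That a policy computed on an approximate model loses at most twice the value error is a standard principle; see~\cite{ais}, and~\cite{bozkurt} for a joint induction on two-sided bounds for value and action-value functions. Enclosing the achieved and the optimal value in a common interval is also familiar from robust DP~\cite[Proposition~1]{gracia}. Our contribution is the shorter route to the theorem of~\cite{source} and the smaller constant that it yields. No result from these works is invoked in our proofs.

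\section{PROBLEM FORMULATION}
\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $\norm{A}_{\max}$ for the largest absolute entry of $A$, and $\mathbf{1}_{\mathcal S}$ for the indicator of $\mathcal S$. A matrix $K\in\R^{m\times(n+1)}$ satisfies $\norm{K}\le\sqrt{m(n+1)}\,\norm{K}_{\max}$. It defines the affine law $K(x)=K\bar x$, where $\bar x=[x^\top,1]^\top$.

\subsection{Dynamical Model and Task}
The setting is that of~\cite{source}. The system
\begin{equation}\label{eq:dyn}
x^{(k+1)}=f(x^{(k)},u^{(k)})+g(x^{(k)},u^{(k)})
\end{equation}
evolves in $\mathcal X\subset\R^n$, and all controllers take values in $\U\subset\R^m$. The map $f$ is known, while $g$ is unknown with values in a known compact set $\mathcal D$. Gaussian process regression for $g$ gives a stochastic model in which the next state has law $\mathcal N(f(x,u)+\mu_g(x,u),\sigma_g^2(x,u))$. We denote its density by $t(\cdot|x,u)$.

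A task consists of finitely many obstacles and a Borel goal set $\mathcal X_\goal$. Safety means never entering an obstacle, and liveness means reaching the goal by time $H$.

\subsection{Main Problem}
\begin{problem}
For the controller of~\cite{source}, recalled below, bound the gap between its probability of liveness in the stochastic model and the best such probability among the controls certified as safe.
\end{problem}

\section{FRAMEWORK}
\subsection{Abstract Model}
The state space is divided into a finite set $\X$ of boxes, called cells. Each shared boundary point is assigned to one cell, so that the cells are disjoint Borel sets. The bounded set of gains $\p^{K\times b}\subset\R^{m\times(n+1)}$ is divided into a finite set $\mathbb P$ of boxes, called controller partitions. For $q\in\X$ and $\p\in\mathbb P$, the set $\Next(q,\p)$ consists of the cells that meet a chosen superset of
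\begin{equation}\label{eq:post}
\{f(x,K(x))+d \mid x\in q,\ K\in\p,\ d\in\mathcal D\}.
\end{equation}
With $z$ and $\kappa$ the centers of $q$ and $\p$, the abstract transition probabilities are
\begin{equation}\label{eq:That}
\hat T(q'|q,\p)=\int_{q'}t(y|z,\kappa(z))\,dy.
\end{equation}
The abstraction is \emph{pruned} if the entries with $q'\notin\Next(q,\p)$ are replaced by zero.

\subsection{The Selection Algorithm}
First, every cell that meets an obstacle is marked unsafe. Then a cell $q$ is marked whenever $\Next(q,\p)$ contains a marked cell for every $\p$, until nothing changes. Let $\X_\safe=\{q_1,\ldots,q_{N'}\}$ be the unmarked cells and $\mathcal X_\safe$ their union. By construction, for $q\in\X_\safe$ the set
\[
P_\safe(q)=\{\p\in\mathbb P\mid\Next(q,\p)\subseteq\X_\safe\}
\]
is nonempty.

Next, call $q$ a goal cell if $q\subseteq\mathcal X_\goal$. The abstract values $\hat V_k^*:\X_\safe\to[0,1]$ equal $1$ on goal cells. On the other cells, $\hat V_H^*=0$ and, for $k<H$,
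\begin{equation}\label{eq:abstract}
\hat V_k^*(q)=\max_{\p\in P_\safe(q)}\sum_{q'\in\X_\safe}\hat V_{k+1}^*(q')\,\hat T(q'|q,\p).
\end{equation}
Let $\p_k^*(q)$ be any maximizer. On goal cells, and for $k\ge H$, let it be any element of $P_\safe(q)$.

\subsection{The Composed NN Controller}
At time $k$ in cell $q$, the controller $\NN_k$ runs a ReLU network attached to $q$ and $\p_k^*(q)$. Such a network is continuous and piecewise affine, and it is trained under the constraint that its affine pieces on $q$ have gains in that partition. Hence, for every $x\in q$,
\begin{equation}\label{eq:member}
\NN_k(x)=K(x)\quad\text{for some }K\in\p_k^*(q),
\end{equation}
where $K$ may depend on $x$. The training method, and the choice among networks attached to the same partition, play no role below.

\section{THEORETICAL GUARANTEES}
\subsection{Safety Guarantee}
For completeness, we include the safety statement~\cite[Theorem~VI.1]{source}, with the invariance argument of~\cite{training}.

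\begin{theorem}
Under the controller $\NN$, no trajectory of~\eqref{eq:dyn} starting in $\mathcal X_\safe$ enters an obstacle.
\end{theorem}
\begin{proof}
Let $x^{(k)}\in q\in\X_\safe$. By~\eqref{eq:member}, $x^{(k+1)}$ lies in the set~\eqref{eq:post} for $\p=\p_k^*(q)$, so its cell belongs to $\Next(q,\p)\subseteq\X_\safe$. Safe cells meet no obstacle.
\end{proof}

\subsection{Probabilistic Optimality Guarantee}
For a Borel function $v:\mathcal X_\safe\to[0,1]$, write
\[
T_{x,u}v=\int_{\mathcal X_\safe}v(y)\,t(y|x,u)\,dy,
\]
and abbreviate $T_{q,\p}=T_{z,\kappa(z)}$, where $z$ and $\kappa$ are the centers of $q$ and $\p$. The probabilities to be compared are the value functions $V_k^\NN,V_k^*:\mathcal X_\safe\to[0,1]$ of~\cite{source}. Both equal $1$ on the goal. Elsewhere they vanish for $k=H$, and for $k<H$ and $x\in q$,
\begin{align}
V_k^\NN(x)&=T_{x,\NN_k(x)}V_{k+1}^\NN,\label{eq:VNN}\\
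V_k^*(x)&=\max_{\p\in P_\safe(q)}\ \sup_{K\in\p}\ T_{x,K(x)}V_{k+1}^*.\label{eq:Vstar}
\end{align}

We keep the constants of~\cite{source}. Let $\delta_q$ be the largest Euclidean diameter of a safe cell, and $\delta_\p$ the largest max-norm diameter of a controller partition. Let $\mathcal L_{\mathcal X}$ bound $\norm{x}$ on $\mathcal X_\safe$, let $\mathcal L_\p$ bound $\norm{K}$ on $\p^{K\times b}$, and let $L_i$ be a Lipschitz constant of the networks at $q_i$. For $x,x'\in q_i$ and $u,u'\in\U$, the kernel satisfies
\begin{equation}\label{eq:lip}
\begin{aligned}
|t(y|x',u)-t(y|x,u)|&\le\lambda_i(y)\norm{x'-x},\\
|t(y|x,u')-t(y|x,u)|&\le\gamma_i(y)\norm{u'-u},
\end{aligned}
\end{equation}
where $\lambda_i$ and $\gamma_i$ have finite integrals $\Lambda_i$ and $\Gamma_i$ over $\mathcal X_\safe$.\footnote{By~\eqref{eq:lip}, $T_{x,u}v$ is continuous on $q_i\times\U$. So on the part of each cell outside the goal, $V_k^\NN$ is continuous and $V_k^*$ is a supremum of continuous functions. Both are therefore Borel, and the recursions are well defined.} Theorem~VI.2 of~\cite{source} asserts that
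\begin{equation}\label{eq:original}
|V_k^\NN(x)-V_k^*(x)|\le(H-k)(\Delta^\NN+\Delta^*),
\end{equation}
where, with $c=\sqrt{m(n+1)}$,
\begin{align*}
\Delta^\NN&=\max_{1\le i\le N'}(\Lambda_i\delta_q+\Gamma_iL_i\delta_q+c\,\mathcal L_{\mathcal X}\Gamma_i\delta_\p),\\
\Delta^*&=\max_{1\le i\le N'}(\Lambda_i\delta_q+\Gamma_i\mathcal L_\p\delta_q+2c\,\mathcal L_{\mathcal X}\Gamma_i\delta_\p).
\end{align*}

Three conventions are absent from that statement but are used in its proof, in the appendix of~\cite{source}.
\begin{itemize}
\item[(C1)] \emph{The DP~\eqref{eq:abstract} uses the unpruned probabilities~\eqref{eq:That}.} The abstraction is defined in pruned form in~\cite{source}, but the proof there replaces the sum in~\eqref{eq:abstract} by an integral over all of $\mathcal X_\safe$.
\item[(C2)] \emph{Each safe cell is contained in the goal or disjoint from it.} This is invoked there to compare a state with the center of its cell.
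\item[(C3)] \emph{The bound on the state accounts for the bias coordinate:} $R\triangleq\sup_{x\in\mathcal X_\safe}\norm{\bar x}\le2\mathcal L_{\mathcal X}$. The estimate of $\norm{K(x)-K'(x)}$ there treats $\mathcal L_{\mathcal X}$ itself as a bound on $\norm{\bar x}$. Our weaker condition is automatic if $\mathcal L_{\mathcal X}\ge1/\sqrt3$.
\end{itemize}
Section~\ref{sec:conventions} shows that~\eqref{eq:original} is false in general if any one of them is dropped, and gives the bound that holds without them.

\begin{theorem}\label{thm:main}
Under (C1) and (C2), for all $x\in\mathcal X_\safe$ and $0\le k\le H$,
\begin{equation}\label{eq:main}
0\le V_k^*(x)-V_k^\NN(x)\le(H-k)\Delta,
\end{equation}
where
\[
\Delta=\max_{1\le i\le N'}(\Lambda_i\delta_q+\Gamma_i\mathcal L_\p\delta_q+c\,R\,\Gamma_i\delta_\p).
\]
With (C3) we have $\Delta\le\Delta^*$, so~\eqref{eq:original} holds, even with $\Delta^\NN$ deleted.
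\end{theorem}

The complete proof is in Appendix~A. It is independent of the next section.

\section{ROLE OF THE CONVENTIONS}\label{sec:conventions}
\subsection{Pruned Abstractions and Arbitrary Goals}
Without (C1) and (C2), the abstraction overlooks two sets. One is the union $E(q,\p)$ of the safe cells whose entries $\hat T(\cdot|q,\p)$ were pruned. The other is the set $B$ of safe goal states that lie in no goal cell. Let
\[
\tau=\max_{q\in\X_\safe}\ \max_{\p\in P_\safe(q)}T_{q,\p}\mathbf 1_{B\cup E(q,\p)}
\]
be the largest probability overlooked in one step.

\begin{proposition}\label{prop:general}
For every task, with or without pruning, and for all $x\in\mathcal X_\safe$ and $0\le k\le H$,
\[
0\le V_k^*(x)-V_k^\NN(x)\le(H-k)(\Delta+\tau).
\]
\end{proposition}

The proof is in Appendix~B. In particular, the pruned algorithm satisfies~\eqref{eq:original} whenever (C3) holds and $\tau\le\Delta^\NN$.

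\subsection{Counterexamples}
Each example below violates exactly one convention. We take $n=m=H=1$, no obstacles, $g=\mu_g=0$, $\mathcal D=\{0\}$, and compute $\Next$ from~\eqref{eq:post} exactly. Let $\Phi$ be the standard normal distribution function. Since $|\Phi''|\le1/4$, the constants $\Lambda_i=0$, $\Gamma_i=3/2$, and $L_i=\mathcal L_\p=2$ are valid in all three examples.

\noindent\textbf{Without (C1):}
Let $\mathcal X=[-3,3]$, $f(x,u)=u$, $\sigma_g=1$, and $\mathcal L_{\mathcal X}=4$. Use cells of width $h=1/N$, and divide the gains (slope, bias) in $[-h/2,h/2]\times[-1,1]$ into squares of side $h$. The right side of~\eqref{eq:original} is $O(h)$. Let the goal consist of the cell $q_\circ=[-1,-1+h]$ and the cells forming $[2,3]$. All controls satisfy $|u|\le1+3h/2$, so for small $h$ pruning removes every transition into $[2,3]$. The DP must then choose a partition with $q_\circ\in\Next(q,\p)$, which forces $\NN_0(0)=-1+O(h)$. As $h\to0$,
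\[
V_0^\NN(0)\to\Phi(4)-\Phi(3)<0.01,
\]
whereas $u=1$ gives $V_0^*(0)\ge\Phi(2)-\Phi(1)>0.13$.

\noindent\textbf{Without (C2):}
Use the same system without pruning, and delete from the goal the centers of the cells in $[2,3]$. Now $q_\circ$ is the only goal cell, so the DP chooses the partition centered at $(0,-1+h/2)$. The same gap results.

\noindent\textbf{Without (C3):}
For small $r>0$, let $\mathcal X=[-3r,3r]$, $f(x,u)=ru$, $\sigma_g=r$, and $\mathcal L_{\mathcal X}=3r$. Use six equal cells, the goal cell $[2r,3r]$, the single partition $[-1,1]^2$, and the zero network. The right side of~\eqref{eq:original} is $O(r)$. However, $V_0^\NN(0)=\Phi(3)-\Phi(2)<0.03$ and $V_0^*(0)>0.13$.

\begin{thebibliography}{9}
\bibitem{source}
X.~Sun, W.~Fatnassi, U.~Santa Cruz, and Y.~Shoukry, ``Provably safe model-based meta reinforcement learning: An abstraction-based approach,'' arXiv:2109.01255, 2021.

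\bibitem{training}
X.~Sun and Y.~Shoukry, ``Provably correct training of neural network controllers using reachability analysis,'' arXiv:2102.10806, 2021.

\bibitem{journal}
X.~Sun and Y.~Shoukry, ``Neurosymbolic motion and task planning for linear temporal logic tasks,'' arXiv:2210.05180, 2022.

\bibitem{bertsekas}
D.~P. Bertsekas, ``Convergence of discretization procedures in dynamic programming,'' \emph{IEEE Trans. Automatic Control}, vol.~20, no.~3, 1975.

\bibitem{whitt}
W.~Whitt, ``Approximations of dynamic programs, I,'' \emph{Mathematics of Operations Research}, vol.~3, no.~3, 1978.

\bibitem{tkachev}
I.~Tkachev, A.~Mereacre, J.-P. Katoen, and A.~Abate, ``Quantitative automata-based controller synthesis for non-autonomous stochastic hybrid systems,'' in \emph{Proc. HSCC}, 2013.

\bibitem{ais}
J.~Subramanian, A.~Sinha, R.~Seraj, and A.~Mahajan, ``Approximate information state for approximate planning and reinforcement learning in partially observed systems,'' \emph{Journal of Machine Learning Research}, vol.~23, 2022.

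\bibitem{bozkurt}
B.~Bozkurt, A.~Mahajan, A.~Nayyar, and Y.~Ouyang, ``Sub-optimality bounds for certainty equivalent policies in partially observed systems,'' arXiv:2602.02814, 2026.

\bibitem{gracia}
I.~Gracia and M.~Lahijanian, ``On the optimality of uncertain MDP abstractions,'' arXiv:2604.13377, 2026.
\end{thebibliography}

\section*{APPENDIX}
\subsection*{A. Proof of Theorem~\ref{thm:main}}
\begin{proof}
Put $\varepsilon=\Delta/2$. Let $x\in q_i$ and $K\in\p$, and let $z$ and $\kappa$ be the centers of these boxes. A point of a box is within half a diameter of its center, so $\norm{x-z}\le\delta_q/2$ and
\begin{align*}
\norm{K(x)-\kappa(z)}&=\norm{(K-\kappa)\bar x+\kappa\,(\bar x-\bar z)}\\
&\le(c\,R\,\delta_\p+\mathcal L_\p\delta_q)/2.
\end{align*}
Integrating~\eqref{eq:lip} therefore gives, for every Borel function $v:\mathcal X_\safe\to[0,1]$,
\begin{align}
&|T_{x,K(x)}v-T_{q_i,\p}v|\notag\\
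&\qquad\le\Lambda_i\norm{x-z}+\Gamma_i\norm{K(x)-\kappa(z)}\le\varepsilon.\label{eq:step}
\end{align}

Set $W_k(x)=\hat V_k^*(q)$ for $x\in q$, and $e_k=(H-k)\varepsilon$. We show by backward induction that, on $\mathcal X_\safe$,
\begin{equation}\label{eq:sandwich}
W_k-e_k\le V_k^\NN\le V_k^*\le W_k+e_k.
\end{equation}
By (C2), the three functions agree when $k=H$, and they equal $1$ on the goal. So let $k<H$, assume~\eqref{eq:sandwich} for $k+1$, and let $x\in q$ lie outside the goal. By (C1), recursion~\eqref{eq:abstract} reads
\[
W_k(x)=\max_\p T_{q,\p}W_{k+1}=T_{q,\p^*}W_{k+1},
\]
where $\p$ ranges over $P_\safe(q)$ and $\p^*=\p_k^*(q)$. Each $T$ integrates against a positive measure of mass at most one. Hence
\begin{equation}\label{eq:chain}
\begin{aligned}
W_k(x)-e_k&\le T_{q,\p^*}V_{k+1}^\NN-\varepsilon\\
&\le V_k^\NN(x)\\
&\le V_k^*(x)\\
&\le\max_\p T_{q,\p}V_{k+1}^*+\varepsilon\\
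&\le W_k(x)+e_k.
\end{aligned}
\end{equation}
The first and fifth inequalities are the induction hypothesis, integrated. The second is~\eqref{eq:step} for the gain $K$ in~\eqref{eq:member}. The third holds because this gain competes in~\eqref{eq:Vstar} and $V_{k+1}^\NN\le V_{k+1}^*$. The fourth is~\eqref{eq:step} for each gain in~\eqref{eq:Vstar}. This proves~\eqref{eq:sandwich}, and~\eqref{eq:main} follows since $2e_k=(H-k)\Delta$.
\end{proof}

\subsection*{B. Proof of Proposition~\ref{prop:general}}
\begin{proof}
Estimate~\eqref{eq:step} used none of the conventions. Write $E=E(q,\p)$ and $E^c=\mathcal X_\safe\setminus E$. For $k<H$ and $x\in q$ outside the goal, recursion~\eqref{eq:abstract} now reads
\[
W_k(x)=\max_\p T_{q,\p}(\mathbf 1_{E^c}W_{k+1})\le T_{q,\p^*}W_{k+1}.
\]
On the goal, and for $k=H$, we have $W_k\le V_k^\NN=V_k^*$. Thus the first four inequalities of~\eqref{eq:chain} remain valid by the same induction, and $W_k-e_k\le V_k^\NN\le V_k^*$.

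Put $e_k'=(H-k)(\varepsilon+\tau)$. We claim that $V_k^*\le W_k+e_k'$ outside $B$. This is immediate for $k=H$ and on goal cells. If it holds for $k+1$, then, since $V_{k+1}^*\le1$,
\[
V_{k+1}^*\le\mathbf 1_{E^c}W_{k+1}+\mathbf 1_{B\cup E}+e_{k+1}'
\]
on all of $\mathcal X_\safe$. Substituting this into the fourth inequality of~\eqref{eq:chain} gives $V_k^*\le W_k+\tau+e_{k+1}'+\varepsilon=W_k+e_k'$ outside the goal, which proves the claim. Therefore $V_k^*-V_k^\NN\le e_k+e_k'=(H-k)(\Delta+\tau)$ outside $B$. On $B$, both values equal $1$.
\end{proof}

\end{document}
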